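# A RECURSIVE METHOD OF CENTERS WITH NEARLY SQUARE-ROOT NEWTON COMPLEXITY FOR MINIMAX FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized fractional programs (GFP) in conic form, a class containing convex minimax fractional programs and generalized eigenvalue minimization. The domain is assumed bounded. Self-concordant barriers of total parameter $\nu$, an interior point, and an interval containing the optimal value are assumed given. Let $L$ be the logarithm of $\nu$ divided by the relative accuracy. A convex program can be solved in $O(\sqrt\nu L)$ Newton steps, whereas the bounds available for a GFP are $O(\nu L)$ for methods of centers and $O(\sqrt\nu L^2)$ for bisection. We give a deterministic method that takes $O(\sqrt{\nu\ln\nu}\,L\ln^5L)$ Newton steps in exact arithmetic. It returns a lower bound on the optimal value and a point attaining this bound up to a prescribed residual, without any uniqueness or growth condition. If the denominators lie between known positive bounds $\delta$ and $\Delta$, a restarted version gains each digit of the optimal value at an amortized cost of $O(\sqrt{\nu\ln\nu}\,(\ln\ln(\nu\Delta/\delta))^5)$ steps. We also show that short-step methods following the classical path of centers can require $\Omega(\nu L)$ steps.

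**Key words.** minimax fractional programs, method of centers, generalized eigenvalue problem, self-concordant barriers, Newton complexity

**AMS subject classifications.** 90C32, 90C51, 90C47, 90C60

## 1. Introduction

This paper is concerned with the cost of solving

$$(P)\qquad \bar\lambda=\min\Big\{\max_{1\le i\le m}\frac{f_i(x)}{g_i(x)}\ \Big|\ x\in Y,\ h_j(x)\le0,\ j=1,\dots,p\Big\},$$

where $Y$ is compact and convex, the $f_i$ and $h_j$ are convex, and the $g_i$ are concave and positive. We treat it through a conic formulation, which also covers the minimization of the largest generalized eigenvalue of two symmetric matrices depending affinely on $x$. Such generalized fractional programs (GFP) occur in models of economic growth [18] and in control theory [5].

Most algorithms reduce a GFP to a sequence of convex parametric programs. This is the case for Dinkelbach-type algorithms [6], their dual versions [2], and the method of centers of [17]. Boufi and Roubi [4] approximate the parametric programs of a dual of $(P)$ by bundle techniques. Under a quadratic growth condition they obtain linear convergence of the outer iterations, with a guaranteed ratio no better than $1-\delta/\Delta$, where $\delta\le g_i\le\Delta$. These works lead to a basic question: must a GFP cost much more than one of its own parametric programs?

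Self-concordant barriers make the question precise. Let $\nu$ be the barrier parameter and $L$ the logarithm of $\nu$ divided by the relative accuracy. One convex program takes $O(\sqrt\nu L)$ Newton steps [14, 16]. Interior-point methods for GFPs were developed by Boyd and El Ghaoui [5], Freund and Jarre [8], Ye [18], Nesterov and Nemirovskii [15], and Nemirovski [12, 13]. To our knowledge, the best bounds for these methods are of order $\nu L$. Bisection on the optimal value, which remains the standard general method [1], solves $O(L)$ convex programs and takes $O(\sqrt\nu L^2)$ steps. Thus one approach loses a factor $\sqrt\nu$ and the other a factor $L$.

We show that both losses can be avoided at once, up to factors logarithmic in $\nu$ and $L$. Under the standard input assumptions collected in Assumption 2.1, a GFP can be solved to a prescribed residual in

$$O\big(\sqrt\nu\,L\,(\sqrt{\ln\nu}+\ln^2L)\ln^3L\big)\tag{1.1}$$

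Newton steps (Theorem 3.7). Since $\ln\nu\le L$, this improves on $\sqrt\nu L^2$ by a factor of order at least $\sqrt L/\ln^5L$. It improves on $\nu L$ by a factor of order at least $\sqrt{\nu/\ln\nu}/\ln^5L$. If the denominators are bounded away from zero, the extra factors can be made independent of the accuracy, and $\Delta/\delta$ enters the cost per digit only through a double logarithm (Theorem 3.10).

The method rests on the following observation. Deciding reliably on which side of a trial value $\bar\lambda$ lies is expensive. We therefore predict many such decisions by a cheaper test, which compares an optimal barrier value with a threshold, and we verify only the outcome. A correct prediction makes progress. A wrong one halves the range in which the barrier value can lie, so there are few wrong ones. The cheaper test is in turn predicted in the same way.

Several ingredients have precedents. The parametric problem and its multipliers are those of [17, 4], and a two-parameter surface of centers was used for GFPs in [13]. Lemma 3.3 adapts a path-following estimate of Dvurechensky and Nesterov [7]. Economizing on expensive comparisons is the theme of Megiddo's parametric search [11], and recursion on the depth of exploration appears in the tree search algorithms of [10, 3]. Our contributions are the comparison of centers in Proposition 2.5, the two-sided continuation in Proposition 3.5, and the recursive scheme built on them.

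Section 2 introduces the conic formulation and the surface of centers. Subsection 3.1 describes the search scheme, and subsection 3.2 constructs the centers it uses. The main bound is proved in subsection 3.3. Subsection 3.4 treats the rate of convergence and the classical path of centers.

## 2. A surface of centers

All cones are closed, convex, pointed, and have nonempty interior in a finite-dimensional space. The dual of a cone $C$ is $C^*$, and $u\preceq_Cv$ means $v-u\in C$. All constants hidden in $O(\cdot)$ are absolute.

Let $G$ and $K$ be cones, and let $A$ and $B$ be linear maps with $B(G)\subset K$. Fix a linear form $\tau\in\operatorname{int}G^*$ and a vector $e\in\operatorname{int}K$. We consider

$$(CP)\qquad\bar\lambda=\inf\{\lambda\mid x\in G,\ \tau(x)=1,\ \lambda Bx-Ax\in K\}$$

and its parametric problem

$$(CP_\lambda)\qquad\vartheta(\lambda)=\min\{r\mid x\in G,\ \tau(x)=1,\ \lambda Bx-Ax+re\in K\}.$$

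The function $\vartheta$ is continuous and nonincreasing, and $\vartheta(\lambda)\le0$ exactly when $\lambda\ge\bar\lambda$. A *certificate for $\lambda$* is a vector $y\in K^*$ with $\langle y,Ax-\lambda Bx\rangle>0$ for all $x\in G\setminus\{0\}$. Its existence implies $\lambda<\bar\lambda$.

*Assumption 2.1.* The following data are given.

1. Logarithmically homogeneous self-concordant barriers $F_G$ and $F_K$ for $G$ and $K$, with parameters $\nu_G$ and $\nu_K$. We put $\nu=\nu_G+\nu_K+1\ge3$.
2. Numbers $a_0<\bar\lambda\le b_0$ and a point $x_0\in\operatorname{int}G$ with $\tau(x_0)=1$.
3. Numbers $\omega\ge1$ and $R>0$ such that, for all $x\in G$ with $\tau(x)=1$,
$$x\preceq_G\omega x_0,\qquad -Re\preceq_K\lambda Bx-Ax\preceq_KRe\quad\text{for }\lambda\in\{a_0,b_0\}.$$

Such $\omega$ and $R$ exist by compactness. A *Newton step* consists of evaluating the barriers and their first two derivatives at one point and solving one linear system with at most $\dim G+2$ unknowns. Arithmetic is exact.

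*Example 2.2.* Suppose that $(P)$ is feasible, its functions are continuous, $\operatorname{int}Y\ne\emptyset$, $0<\delta\le g_i\le\Delta$ on $Y$, and $0\le a_0<\bar\lambda$. Take $M$ larger than all values of the $f_i$ and $h_j$ on $Y$, and put

$$Z=\{(x,u,v,w)\mid x\in Y,\ f(x)\le u\le M,\ \delta/2\le v\le g(x),\ h(x)\le w\le M\}.$$

Let $G$ be the cone generated by $Z\times\{1\}$, and let $\tau$ be the last coordinate. Take $K=\mathbb R^{m+p}_+$ and $e=(1,\dots,1)$, and let $A$ and $B$ return $(u,w)$ and $(v,0)$. For $\lambda\ge0$,

$$\vartheta(\lambda)=\min_{x\in Y}\max_{i,j}\{f_i(x)-\lambda g_i(x),\,h_j(x)\}.$$

This is the parametric problem of [17, 4], and $(P)$ and $(CP)$ have the same value. A self-concordant barrier for $Z$ with parameter $\nu_Z$ gives $\nu_G=O(\nu_Z)$; see [14, Proposition 5.1.4] and [9]. If $g$ is affine, one may set $v=g(x)$ and drop the condition $a_0\ge0$. Generalized eigenvalue problems are obtained by taking for $K$ the cone of positive semidefinite matrices.

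We recall some standard facts from [14, Chapter 2]; see also [7, section 2]. Let $F$ be a logarithmically homogeneous self-concordant barrier for a cone $C$, with parameter $\nu'$. Put $\|v\|_z=\langle F''(z)v,v\rangle^{1/2}$ and $\rho(s)=-s-\ln(1-s)$.

- **(B1)** $F(\theta z)=F(z)-\nu'\ln\theta$ and $\langle-F'(z),z\rangle=\nu'$. The map $-F'$ is a bijection from $\operatorname{int}C$ onto $\operatorname{int}C^*$. In particular, $F$ is nonincreasing for $\preceq_C$.
- **(B2)** If $\|v\|_z<1$, then $z+v\in\operatorname{int}C$ and $F(z+v)\le F(z)+\langle F'(z),v\rangle+\rho(\|v\|_z)$.
- **(B3)** If $v\in C$, then $\|v\|_z\le\langle-F'(z),v\rangle$.
- **(B4)** Let $c\in\operatorname{int}C^*$ and $f=\langle c,\cdot\rangle+F$. The minimizer $z^*$ of $f$ is called the *center* for $c$, and $f(z)-f(z^*)$ is the *gap* of $z$. The *decrement* $\xi$ of $z$ is the norm of $f'(z)$ dual to $\|\cdot\|_z$. If $\xi\le1/10$, then the gap is at most $\rho(\xi)$, and both $\|z-z^*\|_z$ and $\|z-z^*\|_{z^*}$ are at most $1/8$. From a point with gap $M$, the damped Newton method reaches a prescribed decrement $\xi\le1/10$ in $O(1+M+\ln\ln(1/\xi))$ steps.

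We always have $\nu'\le\nu+1$. An *approximate center* is a point $\hat z$ with decrement $\xi\le1/(100\nu)$. By (B2) and (B4),

$$f(\hat z)-f(z^*)\le\tfrac1{100},\qquad\hat z\preceq_C2z^*,\qquad z^*\preceq_C2\hat z.\tag{2.1}$$

By (B3), $|\langle c+F'(\hat z),v\rangle|\le\xi\langle-F'(\hat z),v\rangle$ for $v\in C$. Hence

$$\langle-F'(\hat z),v\rangle\le(1+1/\nu)\langle c,v\rangle\quad(v\in C),\qquad\langle c,\hat z\rangle\le\nu'+1.\tag{2.2}$$

We write $\operatorname{Br}(u,z)=F(u)-F(z)-\langle F'(z),u-z\rangle$. The gap of $u$ equals $\operatorname{Br}(u,z^*)$.

**LEMMA 2.3.** *Let $u,z\in\operatorname{int}C$ and $v\in C$.*

1. *$v\preceq_C\langle-F'(z),v\rangle z$.*
2. *If $\operatorname{Br}(u,z)\le1$, then $z\preceq_C8u$.*

*Proof.* 1. By (B2), $v\preceq_C\|v\|_zz$. Now apply (B3).

2. Let $T=\sup\{\theta\mid z+\theta(u-z)\in C\}>1$. If $T=\infty$, then $z\preceq_Cu$. Otherwise, (B2) shows that the second derivative of $\theta\mapsto F(z+\theta(u-z))$ is at least $(T-\theta)^{-2}$. Therefore
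$$1\ge\int_0^1\frac{1-\theta}{(T-\theta)^2}\,d\theta=\ln\frac T{T-1}-\frac1T,$$
so $T/(T-1)\le\exp(2)<8$. The claim follows from $Tu-(T-1)z\in C$. □

For $z=(x,r)$, define

$$s_\lambda(z)=\lambda Bx-Ax+re,\qquad C_\lambda=\{z\mid x\in G,\ r\ge0,\ s_\lambda(z)\in K\},$$
$$\Phi_\lambda(z)=F_G(x)-\ln r+F_K(s_\lambda(z)).$$

Then $\Phi_\lambda$ is a barrier for $C_\lambda$ with parameter $\nu$. Since $B(G)\subset K$, the cone $C_\lambda$ grows with $\lambda$ and $\Phi_\lambda(z)$ is nonincreasing in $\lambda$.

Fix $\mu_0>0$. For each *level* $k=0,1,\dots$, put

$$\mu_k=\mu_0\nu^{-k},\qquad c_k(z)=r+\mu_k\tau(x),\qquad\varphi_k(\lambda)=\min_z\{c_k(z)+\Phi_\lambda(z)\}.$$

The minimizer $z_k(\lambda)$ exists for every real $\lambda$ and satisfies $c_k(z_k(\lambda))=\nu$. We call it the *center at $(\lambda,k)$*. The objective value at a computed approximate center is denoted by $\hat\varphi_k(\lambda)$, so that $0\le\hat\varphi_k(\lambda)-\varphi_k(\lambda)\le1/100$.

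For $D\ge0$ we have $c_{k+D}\le c_k\le\nu^Dc_{k+D}$ on $C_\lambda$. With (B1), this gives

$$0\le\varphi_k(\lambda)-\varphi_{k+D}(\lambda)\le\nu D\ln\nu.\tag{2.3}$$

By the implicit function theorem, $\varphi_k$ is continuously differentiable. Writing $z_k(\lambda)=(x,r)$ and $y=-F_K'(s_\lambda(x,r))$, we have

$$-\varphi_k'(\lambda)=\langle y,Bx\rangle\ge0,\qquad\langle y,e\rangle=1-1/r<1,\qquad\tau(x)\le\nu/\mu_k.\tag{2.4}$$

**DEFINITION 2.4.** *The* mass *of $[a,b]$ at level $k$ is $m_k(a,b)=\varphi_k(a)-\varphi_k(b)$. The interval is* $k$-narrow *if $m_k(a,b)\le1$.*

Mass is nonnegative and additive, so subintervals of a $k$-narrow interval are $k$-narrow. By (2.3),

$$m_{k+D}(a,b)\le1+\nu D\ln\nu\quad\text{if }[a,b]\text{ is }k\text{-narrow}.\tag{2.5}$$

Thus the mass grows at most linearly with $D$, although $\mu_{k+D}$ decreases exponentially.

**PROPOSITION 2.5.** *Let $[a,b]$ be $k$-narrow, $t\in[a,b]$, and $D\ge0$. Put $z^\circ=(x^\circ,r^\circ)=z_k(a)$ and $z'=(x',r')=z_{k+D}(t)$.*

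1. *$z_k(t)\preceq_{C_t}8z^\circ$ and $z'\preceq_{C_t}8\nu^{D+1}z^\circ$.*
2. *$(b-a)Bx'\preceq_K56\nu^{D+1}s_a(z^\circ)$.*
3. *Every subinterval of $[a,b]$ of length at most $(b-a)/(56\nu^{D+2})$ is $(k+D)$-narrow.*

*Proof.* 1. Since $\Phi_t(z^\circ)\le\Phi_a(z^\circ)$, the gap of $z^\circ$ at $(t,k)$ is at most $m_k(a,t)\le1$. Lemma 2.3 gives $z_k(t)\preceq_{C_t}8z^\circ$ and $z'\preceq_{C_t}c_k(z')z_k(t)$. Finally, $c_k(z')\le\nu^Dc_{k+D}(z')=\nu^{D+1}$.

2. Put $s=s_a(z^\circ)$ and $v=(b-a)Bx^\circ\in K$. Because $c_k(z^\circ)+\Phi_b(z^\circ)\ge\varphi_k(b)$, we have $F_K(s)-F_K(s+v)\le m_k(a,b)\le1$. Also $\langle F_K'(s+v),v\rangle\le0$, so $\operatorname{Br}(s,s+v)\le1$ for the barrier $F_K$. Lemma 2.3 yields $v\preceq_K7s$. By point 1, $Bx'\preceq_K8\nu^{D+1}Bx^\circ$, and the claim follows.

3. Let $y'=-F_K'(s_t(z'))$. Then
$$\langle y',s_a(z^\circ)\rangle\le\langle y',s_t(z^\circ)\rangle\le\langle-\Phi_t'(z'),z^\circ\rangle=c_{k+D}(z^\circ)\le\nu.$$
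Point 2 and (2.4) give $-\varphi_{k+D}'(t)\le56\nu^{D+2}/(b-a)$ for every $t\in[a,b]$. Integrate over the subinterval. □

The next result extracts primal and dual solutions from the surface.

**PROPOSITION 2.6.** *Let $\hat z=(\hat x,\hat r)$ be an approximate center at $(a,k)$.*

1. *If $\mu_k\tau(\hat x)\le1/4$, one Newton step yields a certificate for $a$.*
2. *Suppose that $[a,b]$ is $k$-narrow and that some approximate center $(\tilde x,\tilde r)$ at $(b,k)$ has $\mu_k\tau(\tilde x)>1/4$. Then $x=\hat x/\tau(\hat x)$ satisfies $aBx-Ax+256\nu\mu_ke\in K$.*

*Proof.* 1. Let $u=(u_x,u_r)$ be the Newton direction, so that $c_k=-\Phi_a'(\hat z)-\Phi_a''(\hat z)u$. With $\hat s=s_a(\hat z)$, put
$$y=-F_K'(\hat s)-F_K''(\hat s)s_a(u),\qquad w=-F_G'(\hat x)-F_G''(\hat x)u_x.$$
Both $\|s_a(u)\|_{\hat s}$ and $\|u_x\|_{\hat x}$ are at most the decrement. By (B3), $y\in K^*$ and $\langle w,x\rangle\ge\frac12\|x\|_{\hat x}$ for $x\in G$. By (B2), $\tau(x)\le\tau(\hat x)\|x\|_{\hat x}$. Evaluating the Newton equation at $(x,0)$ gives
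$$\langle y,Ax-aBx\rangle=\langle w,x\rangle-\mu_k\tau(x)\ge\tfrac14\|x\|_{\hat x}\qquad(x\in G).$$

2. By (2.1) and point 1 of Proposition 2.5, $\tilde x\preceq_G32\hat x$. Hence $\tau(\hat x)>1/(128\mu_k)$. By (2.2), $\hat r\le2\nu$. It remains to divide $s_a(\hat z)\in K$ by $\tau(\hat x)$. □

## 3. Recursive method of centers

In view of Proposition 2.6, we look for an interval that is narrow at a deep level and on whose endpoints the test $\mu_k\tau(\hat x)\le1/4$ gives different answers. Throughout this section,

$$\Lambda(D)=(D+11)\ln\nu.$$

### 3.1. General search scheme

**DEFINITION 3.1.** *A* guide *is a routine that receives a number $t$ and answers "left" or "right." A* cut *of $[a,b]$ at $t\in(a,b)$ consults the guide and replaces the interval by $[a,t]$ if the answer is "left" and by $[t,b]$ otherwise. A cut at a point that is not interior to the current interval is skipped. A* search *is a finite sequence of cuts under one guide.*

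The answers need not be monotone in $t$. After a search, the left endpoint is either the original one or a point where the answer was "right." Likewise, the right endpoint is either the original one or a point where the answer was "left."

Let $\operatorname{Bisect}([a,b],D,\Gamma)$ be the search consisting of $\lceil\log_2(56\nu^{D+2})\rceil$ cuts at midpoints under the guide $\Gamma$. By Proposition 2.5, it turns a $k$-narrow interval into a $(k+D)$-narrow one. The following algorithm does the same while consulting $\Gamma$ far less often when $D$ is large. It uses an integer $\ell\ge\log_2\Lambda(D)$, which stays fixed in all recursive calls. Note that $\ell\ge4$.

---

**Algorithm 3.1** $\operatorname{Descend}([a,b],k,D,\Gamma)$.

The input is a $k$-narrow interval, an approximate center at $(a,k)$, an integer depth $D\ge1$, and a guide $\Gamma$.

0. If $D=1$, return $\operatorname{Bisect}([a,b],1,\Gamma)$. Otherwise set $j=k$, $H=k+D$, and $\Lambda=\Lambda(D)$. Compute approximate centers at $(a,H)$ and $(b,H)$, and set $U=\hat\varphi_H(a)$ and $V=\hat\varphi_H(b)$.
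1. If $j=H$ or $U-V\le1/2$, return $[a,b]$.
2. (Prediction.) Set $\gamma=(U+V)/2$. Let $\Gamma'$ be the guide that computes an approximate center at $(t,H)$ and answers "right" exactly when $\hat\varphi_H(t)>\gamma$. Working on a copy of $[a,b]$, obtain $[a',b']$ as follows.
   - (a) If $U-V>\nu/\Lambda^3$, set $D'=\min\{\lceil D/\ell^2\rceil,H-j\}$, compute an approximate center at $(a,j)$, and let $[a',b']=\operatorname{Descend}([a,b],j,D',\Gamma')$.
   - (b) Otherwise set $D'=H-j$ and let $[a',b']=\operatorname{Bisect}([a,b],D',\Gamma')$.
3. (Verification.) Cut $[a,b]$ under $\Gamma$, first at $a'$ and then at $b'$.
   - If the result is $[a',b']$, increase $j$ by $D'$ (*serious step*).
   - If it is $[a,a']$, set $V=\gamma$. If it is $[b',b]$, set $U=\gamma$ (*null step*).

   Rename the result $[a,b]$ and return to step 1.

---

We call one pass through steps 2 and 3 a *round*, of type (a) or (b).

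**PROPOSITION 3.2.** *Algorithm 3.1 terminates, and the following hold.*

1. *Its cuts under $\Gamma$ form a search whose result is the returned interval. This interval is $(k+D)$-narrow.*
2. *Among the rounds of type* (a), *at most $\ell^2$ are serious and at most $4\ell$ are null. There are $O(\ln\nu)$ rounds of type* (b).
3. *The guide $\Gamma$ is consulted $O(\ell^2+\ln\nu)$ times.*

*Proof.* We use induction on $D$. The case $D=1$ follows from Proposition 2.5. For $D\ge2$, recursive calls have $D'<D$ and do not use $\Gamma$. We claim that whenever step 1 is reached,

$$[a,b]\text{ is }j\text{-narrow},\qquad V-\tfrac1{100}\le\varphi_H(b)\le\varphi_H(a)\le U.\tag{3.1}$$

This holds initially and is preserved on passing to a subinterval. The interval $[a',b']$ is $(j+D')$-narrow, by induction or by Proposition 2.5. Hence a serious step preserves (3.1).

If the result of step 3 is $[a,a']$, then $a'>a$, so $\Gamma'$ answered "right" at $a'$. Thus $\varphi_H(a')>\gamma-1/100$. If the result is $[b',b]$, then $b'<b$, so $\Gamma'$ answered "left" at $b'$, and $\varphi_H(b')\le\gamma$. Hence null steps also preserve (3.1). Either stopping condition now implies that $[a,b]$ is $H$-narrow.

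By (2.5), initially $U-V\le\nu\Lambda$. Each null step halves $U-V$, and $\Lambda^4\le2^{4\ell}$. So after at most $4\ell$ null steps no round of type (a) can occur. At most $\ell^2$ serious steps of type (a) bring $j$ to $H$. A round of type (b) requires $1/2<U-V\le\nu$, and it either halves $U-V$ or ends the call. Finally, each round consults $\Gamma$ at most twice. □

### 3.2. Construction of the approximate centers

Case (i) of the next lemma is a conic variant of [7, Theorems 5 and 6]. Case (ii) follows the same path in reverse, and we prove the two together.

**LEMMA 3.3.** *Let $F$ be a barrier for $C$ as in* (B1)–(B4), *with $\nu'\le\nu+1$. Let $z\in\operatorname{int}C$, $c\in\operatorname{int}C^*$, and $\Lambda\ge\ln\nu$ be given, and let $z^*$ be the center for $c$. An approximate center for $c$ can be computed in*

- (i) *$O\big(\Lambda+\sqrt{\Lambda\operatorname{Br}(z,z^*)}\big)$ Newton steps if $\langle-F'(z),z^*\rangle\le\exp\Lambda$;*
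- (ii) *$O\big(\Lambda+\sqrt{\Lambda\operatorname{Br}(z^*,z)}\big)$ Newton steps if $\langle c,z\rangle\le\exp\Lambda$.*

*The value of $\operatorname{Br}$ need not be known.*

*Proof.* Put $(u_0,u_\infty)=(z,z^*)$ in case (i) and $(u_0,u_\infty)=(z^*,z)$ in case (ii). The forms $c^0=-F'(u_0)$ and $c^\infty=-F'(u_\infty)$ are known, and $\langle c^0,u_\infty\rangle\le\exp\Lambda$.

Suppose first that a number $M\ge\max\{\Lambda,\operatorname{Br}(u_0,u_\infty)\}$ is known. Put $\eta=\sqrt{\Lambda/M}$ and $N=\lceil\Lambda/\ln(1+\eta)\rceil$. Let $\theta_i=(1+\eta)^{-i}$ for $0\le i\le N$, and let $\theta_{N+1}=0$. Denote by $u_i$ the center for $\theta_ic^0+(1-\theta_i)c^\infty$, so that $u_{N+1}=u_\infty$.

With $q=c^\infty-c^0$ and $f=\langle c^\infty,\cdot\rangle+F$, we have $f'(u_i)=\theta_iq$. Thus
$$\sigma_i:=\operatorname{Br}(u_i,u_{i+1})+\operatorname{Br}(u_{i+1},u_i)=(\theta_i-\theta_{i+1})\langle q,u_i-u_{i+1}\rangle.$$
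For $i<N$, convexity gives
$$\sigma_i=\eta\langle f'(u_{i+1}),u_i-u_{i+1}\rangle\le\eta\big(f(u_i)-f(u_{i+1})\big),$$
so these terms sum to at most $\eta M$. Since $\theta_N\le\exp(-\Lambda)\le1/\nu$,
$$\sigma_N\le\theta_N\big(\langle c^\infty,u_N\rangle+\langle c^0,u_\infty\rangle\big)\le\frac{\theta_N\nu'}{1-\theta_N}+1\le3.$$

Starting from $z$, traverse these objectives, in increasing order of $i$ in case (i) and decreasing order in case (ii). For each of them, reduce the decrement to $1/10$. Suppose $v$ has been obtained for an objective with center $u$, and let $\tilde f$ be the next function to be minimized. By (B4) and (B2),
$$\tilde f(v)+\tilde f(2u-v)\le2\tilde f(u)+2\rho(1/8).$$
Since $\tilde f(2u-v)\ge\min\tilde f$, the gap of $v$ for $\tilde f$ is at most $2\sigma_i+1$, where $i$ indexes this transition. The traversal therefore takes $O(N+\eta M)=O(\sqrt{M\Lambda})$ steps. A further $O(1+\ln\ln\nu)=O(\Lambda)$ steps give an approximate center.

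If $M$ is unknown, try $M=\Lambda,4\Lambda,16\Lambda,\dots$, abandoning each attempt once it exceeds the bound just proved. Success is recognized from the decrement, and the costs form a geometric series. □

**LEMMA 3.4.** *If $\mu_0=2\nu R$, then $[a_0,b_0]$ is $0$-narrow, and an approximate center at $(a_0,0)$ can be computed in $O(\sqrt\nu\ln(\nu\omega))$ Newton steps.*

*Proof.* We have $(b_0-a_0)Bx\preceq_K2R\tau(x)e$ on $G$. So (2.4) gives $-(b_0-a_0)\varphi_0'\le2R\nu/\mu_0=1$, which is the first claim.

Let $z=(x_0/R,2)$. Then $e\preceq_Ks_{a_0}(z)$ and $c_0(z)=2\nu+2$. The center $z^*=(x^*,r^*)$ at $(a_0,0)$ satisfies $\tau(x^*)\le1/(2R)$ and $r^*\le\nu$. Hence $x^*\preceq_G\omega x_0/(2R)$ and $s_{a_0}(z^*)\preceq_K(\nu+1)e$, so that $z^*\preceq_{C_{a_0}}2\nu\omega z$. By (B1), the gap of $z$ is at most $\nu+2+\nu\ln(2\nu\omega)$, and $\langle-\Phi_{a_0}'(z),z^*\rangle\le2\nu^2\omega$. Apply Lemma 3.3(i). □

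We now show that the cost of a cut is controlled by the mass that it discards.

**PROPOSITION 3.5.** *Let $[a,b]$ be $k$-narrow, $t\in[a,b]$, $D\ge1$, $H=k+D$, and $\Lambda=\Lambda(D)$.*

1. *From an approximate center at $(a,k)$, one at $(t,j)$, where $k\le j\le H$, can be computed in $O(\sqrt\nu\Lambda)$ Newton steps.*
2. *From approximate centers at $(a,H)$ and $(b,H)$, one at $(t,H)$ can be computed in*
$$O\Big(\Lambda+\sqrt{\Lambda\min\{m_H(a,t),m_H(t,b)\}}\Big)$$
*Newton steps.*
3. *From the same two centers, approximate centers at level $H$ at the successive cut points of any search with $n$ cuts can be computed in a total of $O\big(n\Lambda+\sqrt{n\Lambda m_H(a,b)}\big)$ Newton steps.*

*Proof.* Let $z^\circ=z_k(a)$, and note that $c_H(z^\circ)\le\nu$.

1. Let $\hat z$ be the given point. By (2.3), its gap at $(t,j)$ is at most $2+\nu D\ln\nu$. By Proposition 2.5 and (2.1), $z_j(t)\preceq_{C_t}16\nu^{D+1}\hat z$. Hence $\langle-\Phi_t'(\hat z),z_j(t)\rangle\le16\nu^{D+2}\le\exp\Lambda$, and Lemma 3.3(i) applies.

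2. We describe two procedures, one from each endpoint. We alternate their Newton steps and stop when either finishes.

*From the left.* Let $\hat z$ be the approximate center at $(a,H)$. Its gap at $(t,H)$ is at most $m_H(a,t)+1$. Lemma 2.3 gives $z^\circ\preceq_{C_a}\nu z_H(a)\preceq_{C_a}2\nu\hat z$. With Proposition 2.5, we obtain $\langle-\Phi_t'(\hat z),z_H(t)\rangle\le16\nu^{D+3}\le\exp\Lambda$. By Lemma 3.3(i), the cost is $O(\Lambda+\sqrt{\Lambda m_H(a,t)})$.

*From the right.* Now let $\hat z=(\hat x,\hat r)$ be the approximate center at $(b,H)$. It need not lie in $C_t$, so we add a variable $\zeta$. Put $v=(b-t)B\hat x\in K$ and $\Pi=\nu^{D+10}$, and define
$$\tilde C=\{(z,\zeta)\mid x\in G,\ r\ge0,\ \zeta\ge0,\ s_t(z)+\zeta v\in K\},\qquad\tilde c(z,\zeta)=c_H(z)+\Pi\zeta,$$
$$\tilde\Phi(z,\zeta)=F_G(x)-\ln r-\ln\zeta+F_K(s_t(z)+\zeta v).$$
The barrier $\tilde\Phi$ has parameter $\nu+1$. The point $(\hat z,1)$ is interior to $\tilde C$, and $\tilde\Phi(\hat z,1)=\Phi_b(\hat z)$. Evaluating at $(z_H(t),1/\Pi)$ shows that

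$$\min(\tilde c+\tilde\Phi)\le\varphi_H(t)+1+\ln\Pi.\tag{3.2}$$

By (2.1) and point 2 of Proposition 2.5,

$$v\preceq_K112\nu^{D+1}s_a(z^\circ).\tag{3.3}$$

We first show that it suffices to find an approximate center $(z,\zeta)$ for $\tilde c$. Put $s=s_t(z)+\zeta v$. Since $(z^\circ,0)\in\tilde C$, Lemma 2.3 and (2.2) give $s_a(z^\circ)\preceq_Ks_t(z^\circ)\preceq_K2\nu s$. Also $\zeta\le2\nu/\Pi$ by (2.2). From (3.3) and $\nu^6\ge729$,
$$\zeta v\preceq_K448\nu^{-7}s\preceq_Ks/\nu.$$
Thus $(1-1/\nu)s\preceq_Ks_t(z)$. It follows that $z\in\operatorname{int}C_t$ and, by (B1), that $F_K(s_t(z))\le F_K(s)+1$. Using (3.2) and $\Pi\zeta-\ln\zeta\ge1+\ln\Pi$, we get $c_H(z)+\Phi_t(z)\le\varphi_H(t)+2$. So $O(\Lambda)$ further steps produce an approximate center at $(t,H)$.

It remains to bound the cost of centering $\tilde c$. Let $(z^*,\zeta^*)$ be the exact center, with $z^*=(x^*,r^*)$. The preceding paragraph shows that $z^*\in C_t\subset C_b$. Let $\hat y=-F_K'(s_b(\hat z))$. By (3.3) and (2.2),
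$$\langle\hat y,v\rangle\le112\nu^{D+1}\langle-\Phi_b'(\hat z),z^\circ\rangle\le112\nu^{D+1}(\nu+1)\le\Pi-1.$$
Consequently,
$$\begin{aligned}\langle-\tilde\Phi'(\hat z,1),(z^*,\zeta^*)\rangle&=\langle-\Phi_b'(\hat z),z^*\rangle-(b-t)\langle\hat y,Bx^*\rangle+(1+\langle\hat y,v\rangle)\zeta^*\\&\le(1+1/\nu)\,\tilde c(z^*,\zeta^*)\le\nu+3.\end{aligned}$$
By (3.2), $\tilde\Phi(z^*,\zeta^*)\le\varphi_H(t)+\ln\Pi-\nu$. By (2.2), $\tilde\Phi(\hat z,1)\ge\varphi_H(b)-\nu-1$. These three inequalities give
$$\operatorname{Br}\big((z^*,\zeta^*),(\hat z,1)\big)\le m_H(t,b)+\ln\Pi+3.$$
Finally, $\tilde c(\hat z,1)\le\nu+1+\Pi\le\exp\Lambda$. By Lemma 3.3(ii), the cost is $O(\Lambda+\sqrt{\Lambda m_H(t,b)})$.

3. At each cut, the current interval is $k$-narrow and approximate centers at both of its endpoints are available. The minimum in point 2 is at most the mass of the discarded piece. These masses sum to at most $m_H(a,b)$, and the Cauchy–Schwarz inequality gives the result. □

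### 3.3. Newton complexity

**PROPOSITION 3.6.** *Apart from the work done by its guide $\Gamma$, Algorithm 3.1 takes*
$$O\big(\sqrt\nu\,\Lambda(D)\,\ell^3(\ell^2+\sqrt{\ln\nu})\big)$$
*Newton steps, all recursive calls included.*

*Proof.* Charge to each call the centers computed in its steps 0 and 2(a), together with all the work of the guides $\Gamma'$ that it creates. This accounts for every Newton step. A call of depth one is charged nothing.

Consider a call of depth $D\ge2$. Each center in steps 0 and 2(a) is computed from the input center at cost $O(\sqrt\nu\Lambda)$, by point 1 of Proposition 3.5. Every new endpoint of $[a,b]$ is a point at which some $\Gamma'$ was consulted. So level-$H$ centers at both endpoints are available at the start of each round. Point 3 of Proposition 3.5 therefore applies to the search made under $\Gamma'$ in that round.

In a round of type (a), this search has $n=O(\ell^2+\ln\nu)$ cuts by Proposition 3.2. The mass is at most $\nu\Lambda$ by (2.5). The round is charged
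$$O\big((\sqrt\nu+n+\sqrt{n\nu})\Lambda\big)=O\big(\sqrt\nu\Lambda(\ell^2+\sqrt{\ln\nu})\big),$$
and there are at most $2\ell^2$ such rounds.

In a round of type (b), the search has $O(\Lambda)$ cuts, and the mass is at most $2(U-V)$ by (3.1). The round is charged $O(\Lambda^2+\Lambda\sqrt{U-V})$. Since $U-V\le\nu$ is halved between these rounds, their total is $O(\Lambda^2\ln\nu+\sqrt\nu\Lambda)$. They occur only if $\Lambda^3<2\nu$, so this total is $O(\sqrt\nu\Lambda)$.

As $\Lambda(D)\le12D\ln\nu$, the call is charged

$$O\big(D\sqrt\nu\,\ln\nu\;\ell^2(\ell^2+\sqrt{\ln\nu})\big).\tag{3.4}$$

It remains to sum the depths of all calls of depth at least two. If $D\le\ell^2$, all children of the call have depth one. If $D>\ell^2$, each child has depth at most $2D/\ell^2\le D/2$. The depths of the children followed by serious steps sum to at most $D$, and there are at most $4\ell$ other children. So the depths of all children sum to at most $(1+8/\ell)D$.

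Let $D_0$ be the depth of the original call. Since $D_0\le2^\ell$, the calls of depth at least two occupy at most $\ell$ generations. Their depths sum to at most $\ell(1+8/\ell)^\ell D_0=O(\ell D_0)$. Combine this with (3.4). □

We can now state the complete method.

---

**Algorithm 3.2** Recursive method of centers.

0. Given $0<\varepsilon\le R$, set $\mu_0=2\nu R$ and compute an approximate center at $(a_0,0)$. Let $D$ be the least integer with $256\nu\mu_D\le\varepsilon$.
1. Set $\ell=\lceil\log_2\Lambda(D)\rceil$ and compute approximate centers at $(a_0,D)$ and $(b_0,D)$. Let $\Gamma$ be the guide that computes an approximate center $(\hat x,\hat r)$ at $(t,D)$ and answers "right" exactly when $\mu_D\tau(\hat x)\le1/4$. Set $[a,b]=\operatorname{Descend}([a_0,b_0],0,D,\Gamma)$.
2. Let $(\hat x,\hat r)$ be the stored approximate center at $(a,D)$. Return $\lambda=a$ and $x=\hat x/\tau(\hat x)$. If $a>a_0$, also return the certificate of Proposition 2.6.

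---

**THEOREM 3.7.** *Let Assumption 2.1 hold, let $0<\varepsilon\le R$, and put $L=\ln(\nu\omega R/\varepsilon)$. Algorithm 3.2 returns $\lambda$ and $x\in G$ with*
$$a_0\le\lambda<\bar\lambda,\qquad\tau(x)=1,\qquad\lambda Bx-Ax+\varepsilon e\in K,$$
*together with a certificate for $\lambda$ if $\lambda>a_0$. The number of Newton steps is*
$$O\big(\sqrt\nu\,L\,(\sqrt{\ln\nu}+\ln^2L)\ln^3L\big).$$

*Proof.* By Lemma 3.4 and Proposition 3.2, $[a,b]$ is $D$-narrow and results from a search under $\Gamma$. If $a>a_0$, the answer at $a$ was "right," and point 1 of Proposition 2.6 supplies the certificate. In either case $a<\bar\lambda$.

The stored center $(\tilde x,\tilde r)$ at $(b,D)$ satisfies $\mu_D\tau(\tilde x)>1/4$. If $b<b_0$, this holds because the answer at $b$ was "left." If $b=b_0$, it holds because there is no certificate for $b_0\ge\bar\lambda$. Point 2 of Proposition 2.6 gives the required inclusion.

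We have $\Lambda(D)=O(L)$ and $\ell=O(\ln L)$. The initial centers cost $O(\sqrt\nu L)$ by Lemma 3.4 and Proposition 3.5. The guide $\Gamma$ is consulted $O(\ell^2+\ln\nu)$ times. By (2.5) and point 3 of Proposition 3.5, its total cost is $O(\sqrt\nu L(\ell^2+\sqrt{\ln\nu}))$. Proposition 3.6 bounds the remaining work. □

For problem $(P)$, the certificate is a point of the dual studied in [4], whose objective is
$$d(\alpha,\beta)=\min_{x\in Y}\frac{\alpha^\top f(x)+\beta^\top h(x)}{\alpha^\top g(x)},\qquad(\alpha,\beta)\ge0,\ \alpha\ne0.$$

**COROLLARY 3.8.** *Suppose that Assumption 2.1 holds for the formulation in Example 2.2. Within the bound of Theorem 3.7, one obtains $\lambda<\bar\lambda$ and $x\in Y$ with*
$$\max_i\frac{f_i(x)}{g_i(x)}\le\lambda+\frac\varepsilon\delta,\qquad h_j(x)\le\varepsilon\quad(j=1,\dots,p).$$
*If $\lambda>a_0$, one also obtains $(\alpha,\beta)$ with $\lambda<d(\alpha,\beta)\le\bar\lambda$.*

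*Proof.* The output satisfies $f_i(x)-\lambda g_i(x)\le u_i-\lambda v_i\le\varepsilon$ and $h_j(x)\le w_j\le\varepsilon$. A certificate $y=(\alpha,\beta)$ satisfies $\alpha^\top(f-\lambda g)+\beta^\top h>0$ on $Y$. Evaluating at a feasible point shows that $\alpha\ne0$, and compactness gives $d(\alpha,\beta)>\lambda$. Evaluating at a solution of $(P)$ gives $d(\alpha,\beta)\le\bar\lambda$. □

*Remark 3.9.* Exact feasibility in $(CP)$ needs a bound on the denominator at one solution only. Suppose that some optimal $\bar x$ satisfies $\delta e\preceq_KB\bar x$, and let $0<\varepsilon\le\delta(b_0-a_0)$. Replacing $Ax$ by $Ax+\varepsilon\tau(x)e$ raises the optimal value by at most $\varepsilon/\delta$. Assumption 2.1 then holds with $b_0+\varepsilon/\delta$ and $3R$ in place of $b_0$ and $R$. Theorem 3.7 yields $\lambda Bx-Ax\in K$ with $\lambda<\bar\lambda+\varepsilon/\delta$.

### 3.4. Rate of convergence

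When the denominators are bounded away from zero, restarting removes the accuracy from the extra logarithmic factors. The next theorem applies in particular to Example 2.2 when all constraints are included in $Y$, with $\delta/2$ in place of $\delta$.

**THEOREM 3.10.** *Let Assumption 2.1 hold. Suppose that numbers $0<\delta\le\Delta$ are known such that $\delta e\preceq_KBx\preceq_K\Delta e$ whenever $x\in G$ and $\tau(x)=1$. Put $\kappa=\Delta/\delta$. For $0<\varepsilon\le R/\delta$, one can compute $\lambda<\bar\lambda$ and $x\in G$ with $\tau(x)=1$ and $(\lambda+\varepsilon)Bx-Ax\in K$ in*
$$O\Big(\sqrt{\nu\ln\nu}\;\big(\ln\ln(\nu\kappa)\big)^5\,\ln\frac{\nu\omega\kappa R}{\delta\varepsilon}\Big)$$
*Newton steps.*

*Proof.* Apply Lemma 3.4 with $\kappa R$ in place of $R$, so that $\mu_0=2\nu\kappa R$. Put $w_k=\mu_k/(\nu\Delta)$. By (2.4), every interval of length $w_k$ is $k$-narrow. Moreover, $w_0=2R/\delta\ge b_0-a_0$. Let $E$ be the least integer with $\nu^E\ge256\nu^2\kappa$.

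Suppose that $a<\bar\lambda\le a+w_k$ and that an approximate center at $(a,k)$ is known. This is the case for $k=0$ and $a=a_0$. Run steps 1 and 2 of Algorithm 3.2 on $[a,a+w_k]$, from level $k$ to level $k+2E$, with $\ell=\lceil\log_2\Lambda(2E)\rceil$. The proof of Theorem 3.7 gives $a'\in[a,\bar\lambda)$ and $x$ with
$$a'Bx-Ax+256\nu\mu_{k+2E}\,e\in K.$$
Since $256\nu\mu_{k+2E}\le\delta w_{k+E}$, we get $(a'+w_{k+E})Bx-Ax\in K$. Hence $a'<\bar\lambda\le a'+w_{k+E}$. Point 1 of Proposition 3.5 supplies an approximate center at $(a',k+E)$, and the stage can be repeated.

We have $\Lambda(2E)=O(E\ln\nu)=O(\ln(\nu\kappa))$. So a stage costs $O(\sqrt{\nu\ln\nu}\,(\ln\ln(\nu\kappa))^5E\ln\nu)$ steps, and $\lceil\ln(w_0/\varepsilon)/(E\ln\nu)\rceil$ stages suffice. □

We finish by showing that a sharper analysis of the classical short-step method of centers could not give these bounds. For $n\ge2$ and $0<\sigma\le(16n)^{-2}$, consider

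$$\min_{x\in[\sigma,1]^n}\ \max_{1\le j\le n}\frac{(j/n)x_j-\sigma}{x_j},\tag{3.5}$$

whose optimal value is $0$. For any fixed weight $\gamma>0$, its path of centers $x(\lambda)$, $\lambda>0$, consists of the maximizers of
$$\sum_{j=1}^n\Big[\ln(x_j-\sigma)+\ln(1-x_j)+\gamma\ln\big((\lambda-j/n)x_j+\sigma\big)\Big].$$

**PROPOSITION 3.11.** *Let $\lambda_0\ge\dots\ge\lambda_N>0$, with $\lambda_0\ge1$ and $\lambda_N\le1/n$. Suppose that, coordinate by coordinate, each $x^k$ is within a factor $2$ of $x(\lambda_k)$ and each $x^{k+1}$ is within a factor $2$ of $x^k$. Then $N\ge\frac12(n-1)\log_2(1/\sigma)$.*

*Proof.* Fix $2\le j\le n$. If $\lambda_k\ge j/n$, the last logarithm in the $j$th summand is nondecreasing in $x_j$. Hence $x_j(\lambda_k)\ge1/2$ and $x_j^k\ge1/4$. If $\lambda_k\le(j-1)/n$, feasibility gives $x_j(\lambda_k)<n\sigma$, so $x_j^k<2n\sigma$.

Passing from the first situation to the second takes at least $\log_2(1/(8n\sigma))$ steps. Therefore at least $\log_2(1/(16n\sigma))\ge\frac12\log_2(1/\sigma)$ indices $k$ satisfy $(j-1)/n<\lambda_k<j/n$. Sum over $j$. □

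The factor-$2$ conditions hold whenever the steps and the distances to the path are at most $1/2$ in the local norm. For (3.5) we may take $\nu=3n+1$, $[a_0,b_0]=[-1,1]$, $\omega=R=2$, $\delta=\sigma$, and $\Delta=1$. Accuracy $1/n$ in the optimal value corresponds to $L$ of order $\ln(1/\sigma)$. Thus these short-step methods need $\Omega(\nu L)$ steps, while Theorem 3.10 gives $O(\sqrt{\nu\ln\nu}\,L\ln^5L)$.

## 4. Conclusions

Under Assumption 2.1, a generalized fractional program can be solved to a prescribed residual within the Newton bound for a single convex program, up to a factor $O(\sqrt{\ln\nu}\,\ln^5L)$. The method uses only the given barriers. For minimax fractional programs, it also certifies its lower bounds by points of the dual of [4]. When the denominators are bounded away from zero, it converges linearly without a growth condition.

Unlike the duality results of [4], our analysis requires convexity. It counts Newton steps in exact arithmetic, and the constants have not been tuned for computation. Whether the remaining logarithmic factors can be removed is an open question.

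## REFERENCES

[1] A. Agrawal and S. Boyd, *Disciplined quasiconvex programming*, arXiv:1905.00562.

[2] A. I. Barros, J. B. G. Frenk, S. Schaible, and S. Zhang, *A new algorithm for generalized fractional programs*, Math. Program., 72 (1996), pp. 147–175.

[3] S. Borst, D. Dadush, S. Huiberts, and D. Kashaev, *A nearly optimal randomized algorithm for explorable heap selection*, in Integer Programming and Combinatorial Optimization, Springer, 2023.

[4] K. Boufi and A. Roubi, *Duality results and dual bundle methods based on the dual method of centers for minimax fractional programs*, SIAM J. Optim., 29 (2019), doi:10.1137/18M1199708.

[5] S. Boyd and L. El Ghaoui, *Method of centers for minimizing generalized eigenvalues*, Linear Algebra Appl., 188/189 (1993), pp. 63–111.

[6] J.-P. Crouzeix, J. A. Ferland, and S. Schaible, *An algorithm for generalized fractional programs*, J. Optim. Theory Appl., 47 (1985), pp. 35–49.

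[7] P. Dvurechensky and Yu. Nesterov, *Improved global performance guarantees of second-order methods in convex minimization*, arXiv:2408.11022.

[8] R. W. Freund and F. Jarre, *An interior-point method for multifractional programs with convex constraints*, J. Optim. Theory Appl., 85 (1995), pp. 125–161.

[9] R. W. Freund, F. Jarre, and S. Schaible, *On self-concordant barrier functions for conic hulls and fractional programming*, Math. Program., 74 (1996), pp. 237–246.

[10] R. M. Karp, M. Saks, and A. Wigderson, *On a search problem related to branch-and-bound procedures*, in Proc. 27th IEEE Symposium on Foundations of Computer Science, 1986, pp. 19–28.

[11] N. Megiddo, *Combinatorial optimization with rational objective functions*, Math. Oper. Res., 4 (1979), pp. 414–424.

[12] A. Nemirovski, *On polynomiality of the method of analytic centers for fractional problems*, Math. Program., 73 (1996), pp. 175–198.

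[13] A. Nemirovski, *The long-step method of analytic centers for fractional problems*, Math. Program., 77 (1997), pp. 191–224.

[14] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[15] Yu. Nesterov and A. Nemirovskii, *An interior-point method for generalized linear-fractional programming*, Math. Program., 69 (1995), pp. 177–204.

[16] J. Renegar, *A polynomial-time algorithm, based on Newton's method, for linear programming*, Math. Program., 40 (1988), pp. 59–93.

[17] A. Roubi, *Method of centers for generalized fractional programming*, J. Optim. Theory Appl., 107 (2000), pp. 123–143.

[18] Y. Ye, *On the von Neumann economic growth problem*, Math. Oper. Res., 20 (1995), pp. 617–633.
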